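# Submodular linear programs on braced forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faigle and Kern proved that submodular constraints on the maximal elements of order ideals form a totally dual integral system when the order is a rooted forest. We extend this result, with no further assumption on the submodular function, to a larger class of orders called braced forests. On these orders an optimal dual solution is the sum of two greedy solutions. An order is a braced forest if and only if total dual integrality holds for all submodular functions after three isolated elements are added. This determines the orders with at least four components for which the integrality theorem of Faigle and Kern holds. For series-parallel orders we answer the same question by four forbidden suborders.

*Keywords:* Greedy algorithm; Submodular function; Ordered set; Total dual integrality; Series-parallel order

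## 1. Introduction

The greedy algorithm of Edmonds [3] and the rule of Hoffman [9] for Monge transportation problems were brought into one model by Queyranne, Spieksma and Tardella [13]. Faigle and Kern [4] generalized this model by placing a submodular bound on the maximal elements of each ideal of an order. Their main theorem says that the greedy algorithm is optimal, and the system therefore totally dual integral, when the order is a rooted forest. They left open how the programs should be analyzed on other orders.

Later work reached arbitrary orders by changing the hypothesis on the function. Faigle and Kern [5] added a monotonicity condition, and Fujishige [7] recognized the resulting polyhedra as submodular flow polyhedra. Krüger [12] determined the functions for which the greedy algorithm is always optimal (see also Ando [1]). His result was carried over to convex geometries by Kashiwabara and Okamoto [11] and studied further in [8]. The lattice polyhedra of Hoffman and Schwartz [10] give integrality on arbitrary orders if the variables are required to be nonnegative. None of these results covers the original programs for all submodular functions on an order that is not a rooted forest. On every such order the greedy algorithm fails for some submodular function (Example 2.1).

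Here we keep the original programs and ask on which orders they remain integral. Section 2 introduces braced forests. They include rooted forests, the product of any chain with a two-element chain, and the order of the counterexample in [4, Example 4.1]. In Section 3 we show that on a braced forest two greedy chains do the work of one, which gives total dual integrality. The proof extends the change of variables that Ando [2] used for rooted forests and combines it with the argument of Edmonds [3] for submodular intersection.

Section 4 constructs fractional optima. From them we deduce in Section 5 that braced forests are exactly the orders whose integrality survives disjoint union with any rooted forest. This settles the integrality question for all orders with at least four components. Section 6 settles it for all series-parallel orders. For the remaining orders we do not obtain a complete characterization.

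## 2. The model and its forks

Let $P=(E,\le)$ be a finite nonempty order. We write $A^+$ for the set of maximal elements of $A$, ${\downarrow}X$ for the ideal generated by $X$, and ${\uparrow}e=\{u\mid u\ge e\}$. The incidence vector of $X$ is $\chi(X)$, and $[\,\cdot\,]$ is the indicator of a condition. Suborders are always induced. We write $P+Q$ for the disjoint union, $P\oplus Q$ for the ordinal sum with $P$ below $Q$, and $\mathbf k$ for the antichain with $k$ elements.

Let $\mathcal A$ be a family of ideals that contains $\emptyset$ and $E$ and is closed under union and intersection. Let $f:\mathcal A\to\mathbb R$ be *submodular*, that is,
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)\qquad(A,B\in\mathcal A).$$
We always assume $f(\emptyset)=0$. The programs of [4] are
$$\max\Big\{c\cdot x\ \Big|\ \sum_{e\in A^+}x_e\le f(A)\ \text{ for all }A\in\mathcal A\Big\}\tag{1}$$
and
$$\min\Big\{f\cdot y\ \Big|\ \sum_{A}y_A\,\chi(A^+)=c,\ y\ge0\Big\}.\tag{2}$$
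We omit the variable $y_\emptyset$, so that the feasible region of (2) is bounded. If $\mathcal A$ consists of all ideals, (2) is feasible exactly when $c\ge0$.

We call the order $P$ *TDI* if, for all such $\mathcal A$ and $f$ and every integral $c$ for which (2) is feasible, (2) has an integral optimal solution. We call $P$ *integral* if the optimal value is an integer whenever $\mathcal A$ consists of all ideals, $f$ is integral and submodular, and $c\ge0$ is integral. Every TDI order is integral. Rooted forests are TDI by [4, Corollary 4.1].

**Lemma 2.1.** (a) *To prove that $P$ is TDI, it suffices to consider the family of all ideals.*

(b) *Suborders of TDI orders are TDI, and suborders of integral orders are integral.*

**Proof.** (a) For an ideal $A$, let $\bar A$ be the least member of $\mathcal A$ containing it, and put
$$\tilde f(A)=f(\bar A)+M(|\bar A|-|A|).$$
For large $M$, the function $f+M|\cdot|$ is monotone on $\mathcal A$. Since $\overline{A\cup B}=\bar A\cup\bar B$ and $\overline{A\cap B}\subseteq\bar A\cap\bar B$, the extension $\tilde f$ is submodular. If (2) is feasible on $\mathcal A$ and $M$ is large enough, every optimal vertex for $\tilde f$ is supported on $\mathcal A$. The same then holds for every optimal solution.

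(b) Given $f$ and $c$ on all ideals of a suborder with ground set $E'$, use $A\mapsto f(A\cap E')$ and extend $c$ by zero. Only antichains in $E'$ can receive weight, so (2) is unchanged. □

A *fork* is a pair of distinct elements with a common lower neighbor. Such a neighbor is a *foot* of the fork. Rooted forests are the orders without forks. We use the following fact, which is proved by taking a maximal common lower bound above $e$.

(F) If $u$ and $v$ are incomparable and have a common lower bound $e$, then some fork $\{u',v'\}$ with $u'\le u$ and $v'\le v$ has a foot in ${\uparrow}e$.

**Example 2.1.** Let $\{s,t\}$ be a fork with foot $w$. On the suborder $\{w,s,t\}$, put
$$f(\{w\})=-1,\qquad f(\{w,s\})=f(\{w,t\})=0,\qquad f(\{w,s,t\})=1,$$
and $c_s=c_t=1$, $c_w=0$. Extend these data to $P$ as in Lemma 2.1(b). Then $f$ is submodular and the optimal value is $0$. The only solution of (2) supported on a chain of ideals costs $1$, so the greedy algorithm fails.

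We call $P$ a *braced forest* if there are $m\ge0$ and elements $t_0<t_1<\dots<t_m$ and $s_1<\dots<s_m$ such that

(B.1) the forks not containing $t_0$ are precisely $\{s_1,t_1\},\dots,\{s_m,t_m\}$, called the *rungs*,

and, if $m\ge1$,

(B.2) $t_{i-1}<s_i$ for $i=1,\dots,m$, and both elements of every fork containing $t_0$ lie below $s_1$;

(B.3) every common lower bound of $s_m$ and $t_m$ is comparable with $t_0$, and those in ${\uparrow}t_0$ form a chain.

For $m=0$, the definition says that all forks share an element. Such orders arise from any rooted forest by adding any number of relations $w<t_0$ with $w\not\ge t_0$. The product order on $\{0,1\}\times\{0,\dots,m+1\}$ is a braced forest with $m$ rungs, where $t_i=(0,i+1)$ and $s_i=(1,i)$. The disjoint union of a braced forest and a rooted forest is again a braced forest.

## 3. Two greedy chains

In this section $P$ is a braced forest. Put
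$$D=\{u\mid u<t_0\},\qquad K=\{u\ge t_0\mid u<s_m,\ u<t_m\},\qquad C=K\cup{\uparrow}t_m,$$
where $K=\emptyset$ if $m=0$.

**Lemma 3.1.** (a) *If $e\notin D\cup K$, then ${\uparrow}e$ is a chain.*

(b) *$C$ is a chain containing $t_0,\dots,t_m$. The $i$th rung has a unique foot $w_i$, which lies in $K$, and $t_i$ is the successor of $w_i$ in $C$.*

(c) *The only covering relations that lead upwards out of $C$ are $w_i<s_i$, $i=1,\dots,m$.*

**Proof.** A foot of a fork containing $t_0$ lies in $D$. If $m\ge1$, then $D\cup K$ is the set of common lower bounds of $s_m$ and $t_m$, so it contains every foot of a rung. Such a foot is not in $D$, because $t_0<t_i$. Thus the ideal $D\cup K$ contains all feet, and (a) follows from (F).

By (a) and (B.3), $C$ is a chain. For $i<m$ we have $t_i<s_{i+1}\le s_m$, so $t_i\in K$. Two feet of one rung would be incomparable elements of the chain $K$. Since $t_i$ covers $w_i$, we obtain (b).

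The element $s_i$ is incomparable with $t_i$, so it is not in $C$. The set $K$ is the interval from $t_0$ to $w_m$, and hence each of its elements is covered by its successor in $C$. If $v\in C$ has an upper neighbor outside $C$, then $v\in K$. So $v$ is a foot of a fork lying strictly above $t_0$, and this fork is a rung. □

We split $\mathcal A$ into
$$\mathcal A_0=\{A\in\mathcal A\mid A^+\cap C=\emptyset\},\qquad \mathcal A_1=\mathcal A\setminus\mathcal A_0 .$$

**Lemma 3.2.** *Each of $\mathcal A_0$ and $\mathcal A_1$ is closed under union and intersection.*

**Proof.** A member $A$ of $\mathcal A$ lies in $\mathcal A_0$ exactly when $A\cap C$ is empty or its last element has an upper neighbor in $A$. By Lemma 3.1, this means that $t_0\notin A$, or that $s_i\in A$ and $t_i\notin A$ for some $i$. Hence
$$A\in\mathcal A_1\iff t_0\in A\ \text{ and }\ (s_i\in A\Rightarrow t_i\in A)\text{ for }i=1,\dots,m.$$
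We also have
$$A\in\mathcal A_0\iff t_m\notin A\ \text{ and }\ (t_{i-1}\in A\Rightarrow s_i\in A)\text{ for }i=1,\dots,m.$$
Indeed, both sides hold if $t_0\notin A$, and both fail if $t_m\in A$. Otherwise both say that $s_j\in A$, where $j$ is the least index with $t_j\notin A$. The two displayed conditions are preserved by unions and intersections. □

**Lemma 3.3.** *For each $e\in E$ there is a chain $\Phi(e)$ with least element $e$ such that the map*
$$\sigma(A)=\{e\in E\mid \Phi(e)\cap A^+\ne\emptyset\}$$
*preserves unions and intersections within $\mathcal A_0$ and within $\mathcal A_1$.*

**Proof.** We choose $\Phi(e)$ so that, on each of the two classes, the condition $e\in\sigma(A)$ either never holds or says that $A$ contains one fixed element. This proves the lemma.

(1) If $e\notin D\cup K$, put $\Phi(e)={\uparrow}e$. Then $e\in\sigma(A)$ if and only if $e\in A$.

(2) If $e\in K$, put $\Phi(e)=C\cap{\uparrow}e$. On $\mathcal A_0$ the condition $e\in\sigma(A)$ never holds. On $\mathcal A_1$ the last element of $A\cap C$ lies in $A^+$, so the condition is $e\in A$.

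(3) Let $e\in D$. Every fork has an element in ${\uparrow}t_0$, so $U={\uparrow}e\setminus{\uparrow}t_0$ is a chain by (F). The last element $w$ of $U\cap D$ is a lower neighbor of $t_0$. If $w$ has a successor in $U$, call it $e^*$; then $\{t_0,e^*\}$ is a fork. If it has none and $m\ge1$, put $e^*=s_1$. Define
$$\Phi(e)=(U\cap D)\cup{\uparrow}e^*,$$
omitting the second part if $e^*$ is undefined. This is a chain by Lemma 3.1(a). It contains $U$, and for $m\ge1$ it contains ${\uparrow}s_1$ by (B.2).

If $A\in\mathcal A_1$, then $t_0\in A$, so $A^+$ misses $D$. Thus $e\in\sigma(A)$ if and only if $e^*$ is defined and lies in $A$.

If $A\in\mathcal A_0$, we claim that $e\in\sigma(A)$ if and only if $e\in A$. One direction is clear. For the other, choose $v\in A^+$ with $v\ge e$. If $v\not\ge t_0$, then $v\in U$. If $v\ge t_0$, then $v\notin C$ and Lemma 3.1(c) give $m\ge1$ and $v\ge s_1$. In both cases $v\in\Phi(e)$. □

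**Theorem 3.1.** *Let $P$ be a braced forest, let $f$ be submodular on $\mathcal A$, and let (2) be feasible. Then (2) has an optimal solution supported on the union of two chains of ideals. If $c$ is integral, this solution can be chosen integral. In particular, every braced forest is TDI.*

**Proof.** Let $T$ be the square matrix with rows $\chi(\Phi(e))$. In a linear extension of $P$ it is triangular with unit diagonal. A chain meets an antichain at most once, so
$$T\chi(A^+)=\chi(\sigma(A)).\tag{3}$$
By Lemmas 3.2 and 3.3, any $A$ and $B$ in the same class therefore satisfy
$$\chi(A^+)+\chi(B^+)=\chi((A\cup B)^+)+\chi((A\cap B)^+).$$

Choose an optimal $y$ that maximizes $\sum_A y_A|A|^2$. Suppose that two incomparable ideals $A,B$ of one class have positive weight. As in the swap of [4], move the weight $\min(y_A,y_B)$ from $A$ and $B$ to $A\cup B$ and $A\cap B$. This preserves feasibility and optimality and increases $\sum_A y_A|A|^2$, a contradiction. So the support of $y$ meets each class in a chain.

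Restrict (2) to this support. By (3), its equations are equivalent to
$$\sum_A y_A\,\chi(\sigma(A))=Tc .$$
The sets $\sigma(A)$ that occur form two chains, and the incidence matrix of two chains of sets is totally unimodular [3]. For integral $c$, the restricted program thus has an integral optimal solution. □

Suppose that $\mathcal A$ consists of all ideals. For $d\ge0$, the Greedy Algorithm of [4] returns a solution of (2) for the weighting $d$ that is supported on a chain [4, Theorem 3.1]. Let $\gamma(d)$ be its cost. The next formula has the form of the weight splitting of Frank [6].

**Corollary 3.1.** *Let $P$ be a braced forest, let $f$ be submodular on all ideals, and let $c\ge0$. Then the optimal value of (1) equals*
$$\min\{\gamma(c^0)+\gamma(c^1)\mid c^0+c^1=c,\ c^0,c^1\ge0\}.$$
*For integral $c$, the minimum is attained by integral $c^0$ and $c^1$.*

**Proof.** A weighting $d\ne 0$ has only one solution supported on a chain. Indeed, the largest ideal $A$ of the chain is generated by the support of $d$. Its weight is the minimum of $d$ on $A^+$, since some element of $A^+$ lies in no smaller member of the chain. Now subtract and use induction.

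The solution of Theorem 3.1 is therefore the sum of two greedy solutions. Conversely, the sum of the greedy solutions for $c^0$ and $c^1$ is feasible for (2). □

By (3), the unimodular substitution $x=T^{\mathsf T}z$ turns (1) into a weighted submodular intersection problem on the lattices $\sigma(\mathcal A_0)$ and $\sigma(\mathcal A_1)$. The algorithms for that problem (see [14]) thus apply to (1).

## 4. Fractional optima

In this section $\mathcal A$ consists of all ideals. Write $y'\preceq y$ if $y$ and $y'$ are feasible for (2) with the same $c$ and $f\cdot y'\le f\cdot y$ for every submodular $f$. Call $y$ *rigid* if $y'\preceq y$ implies $y'=y$.

**Lemma 4.1.** *If, for some integral $c$, the feasible region of (2) has a rigid vertex $y$ that is not integral, then $P$ is not integral.*

**Proof.** The cone of submodular functions is full-dimensional, because $A\mapsto-|A|^2$ is strictly submodular on incomparable pairs. Hence its polar
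$$N=\{d\mid f\cdot d\le0\text{ for all submodular }f\}$$
is pointed. The cone $L$ of feasible directions at the vertex $y$ is also pointed, and rigidity gives $L\cap N=\{0\}$. So the polyhedral cone $L-N$ is pointed.

The functions $f$ that are positive on all nonzero vectors of $L-N$ therefore form a nonempty open cone. Each of them is submodular and has $y$ as its unique optimum. Choose $A$ with $y_A\notin\mathbb Z$. The open cone contains two integral functions that differ only at $A$, and there by $1$. Their optimal values differ by $y_A$, so one of the values is not an integer. □

The relation $y'\preceq y$ has the following consequences.

(R.1) For each $e$, the ideals containing $e$ have the same total weight in $y$ and $y'$. This holds because both $[e\in A]$ and $-[e\in A]$ are submodular.

(R.2) Suppose that $w$ has exactly two upper neighbors $s$ and $t$. Then the ideals containing at least one of $s,t$ have the same total weight in $y$ and $y'$, and so do those containing both. This follows from (R.1) and
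$$[s\in A\text{ or }t\in A]=[w\in A]-[w\in A^+].$$

(R.3) Suppose that $e$ *forces* $e'$ in $y$, meaning that every ideal in the support of $y$ that contains $e$ also contains $e'$. Then $e$ forces $e'$ in $y'$, because $[e\in A,\ e'\notin A]$ is submodular.

An ideal of $Q+F$ is a pair $(A,Z)$ of ideals of $Q$ and $F$. The *projection* of a solution $y$ to $Q$ gives each $A\ne\emptyset$ the weight $\sum_Z y_{(A,Z)}$.

**Lemma 4.2.** *Let $y'\preceq y$ on $Q+F$, and let the projection of $y$ be rigid. Then $y$ and $y'$ have the same projection. Moreover, $\varphi\cdot y'\le\varphi\cdot y$ for every function $\varphi(A,Z)$ with $\varphi(\emptyset,\emptyset)=0$ that is submodular in $Z$ and whose increments $\varphi(A,Z\cup\{p\})-\varphi(A,Z)$ are nonincreasing in $A$.*

**Proof.** A submodular function of $A$ alone is submodular on the ideals of $Q+F$, which gives the first statement. For large $M$, the function $\varphi(A,Z)-M|A|^2$ satisfies the submodular inequality for any two ideals obtained by adding one element each to a common ideal. It is therefore submodular. The term $M|A|^2$ contributes equally to $y$ and $y'$. □

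A fork $\{s,t\}$ *separates* two ideals if one of them contains $s$ but not $t$, and the other contains $t$ but not $s$.

**Lemma 4.3.** *Suppose that no element of $Q$ has three upper neighbors, and that any two of the ideals $A_1,A_2,A_3$ are separated by a fork. Then $Q+\mathbf 3$ is not integral.*

**Proof.** We first show that the solution $\bar y$ on $Q$ with weight $1$ on each $A_i$ is rigid. Let $y'\preceq\bar y$. Since $[A\ne\emptyset]$ is submodular, $y'$ has total weight at most $3$. Give the missing weight to $\emptyset$, and let $\Omega$ be the support of the resulting measure.

For an element $e$ that lies in $A_i$ only, consider the event $X_i=\{A\in\Omega\mid e\in A\}$. For an element $e$ that is missing from $A_i$ only, consider $Y_i=\{A\in\Omega\mid e\notin A\}$. Some of these events may not exist. Those that exist have weight $1$ by (R.1). By (R.3) they do not depend on the choice of $e$, and
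$$X_i\cap Y_j=\emptyset\qquad(i\ne j).\tag{4}$$
By (R.2), a fork separating $A_i$ and $A_j$ yields one of the relations
$$X_i\cap X_j=\emptyset,\qquad Y_i\cap Y_j=\emptyset,\qquad X_i=Y_i,\qquad X_j=Y_j,$$
in which the events named exist.

Call $i$ *settled* if $X_i$ and $Y_i$ exist and coincide. We claim that $\Omega$ has a partition into sets $\Omega_1,\Omega_2,\Omega_3$ of weight $1$ such that every existing $X_i$ or $Y_i$ equals $\Omega_i$. The relations above are symmetric in $X$ and $Y$.

(1) If two indices are settled, the claim follows from (4).

(2) If only the index $1$ is settled, we may assume $X_2\cap X_3=\emptyset$. Then $X_1,X_2,X_3$ partition $\Omega$, and (4) gives the claim.

(3) If no index is settled, we may assume $X_1\cap X_2=X_2\cap X_3=\emptyset$. If $Y_1\cap Y_3=\emptyset$, then $Y_1,X_2,Y_3$ would partition $\Omega$ and force $X_1=Y_1$. So $X_1\cap X_3=\emptyset$, and we conclude as in the previous case.

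By (R.1), elements lying in all or none of the $A_i$ lie in all or none of the members of $\Omega$. Hence $\Omega_i=\{A_i\}$, and $\bar y$ is rigid.

Now let $Z_1,Z_2,Z_3$ be the two-element subsets of $\mathbf 3$. Let $y$ have weight $\frac12$ on each $(A_i,\emptyset)$ and each $(A_i,Z_i)$. The corresponding $c$ is integral. Three distinct nonzero $0/1$ vectors are dependent only if one is the sum of the others. As the $A_i$ are incomparable, the vectors $\chi(A_i^+)$ are independent. So are the $\chi(Z_i)$, and hence $y$ is a vertex.

To see that $y$ is rigid, apply Lemma 4.2 with
$$\varphi(A,Z)=\begin{cases}[\,|Z\cap Z_i|=1\,]+|Z\setminus Z_i|,&\text{if }A=A_i,\\ -|Z|,&\text{if $A$ properly contains some }A_i,\\ |Z|,&\text{otherwise.}\end{cases}$$
Any $y'\preceq y$ uses only $A\in\{\emptyset,A_1,A_2,A_3\}$, where $\varphi\ge0$, and it satisfies $\varphi\cdot y'\le\varphi\cdot y=0$. So its support lies in that of $y$, and $y'=y$. Now apply Lemma 4.1. □

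The table below defines six orders $Q_i$ by their covering relations. An entry $X|Z$ denotes the ideal $({\downarrow}X,Z)$ of $Q_i+F$, and an empty $Z$ is omitted. In the last two rows, $F$ may be the antichain $\{p,q\}$ or the chain $p<q$.

| | Covering relations | $F$ | Ideals of weight $\frac12$ |
|---|---|---|---|
| $Q_1$ | $w<a,b,u$ | $p$ | $abu\vert p,\ a\vert p,\ b\vert p,\ u\vert p$ |
| $Q_2$ | $w<a,b;\ \ u<s,t$ | empty | $stab,\ sab,\ tab,\ au,\ bu$ |
| $Q_3$ | $w<a,b;\ \ u<s,t;\ \ a<s;\ \ b<t$ | empty | $st,\ sb,\ ta,\ au,\ bu$ |
| $Q_4$ | $w<a,b;\ \ u<s,t;\ \ a<s;\ \ b<s,t$ | $p$ | $st\vert p,\ s\vert p,\ ta\vert p,\ bu\vert p,\ au,\ b$ |
| $Q_5$ | $w<a,b;\ \ a<s,t;\ \ b<s,t$ | $p,q$ | $st\vert pq,\ s\vert pq,\ t\vert pq,\ ab\vert pq,\ a\vert p,\ b\vert p$ |
| $Q_6$ | $w<a,b;\ \ u<a,t;\ \ a<s;\ \ b<s,t$ | $p,q$ | as for $Q_5$ |

**Lemma 4.4.** *None of the orders $Q_i+F$ in the table is integral.*

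**Proof.** Let $y$ be the solution listed. In each case $c$ is integral and $c_w=0$. For $Q_6$ we also have $c_u=0$. We verify the hypotheses of Lemma 4.1.

*The solution $y$ is a vertex.* For $Q_2$ and $Q_3$, the five antichains are linearly independent. For $Q_1$ and $Q_4$, the only relations among the listed antichains of $Q_i$ are the multiples of
$$(a)+(b)+(u)-(abu)\qquad\text{and}\qquad (st)-(s)-(ta)+(au)-(bu)+(b),$$
respectively. These give $p$ the coefficients $2$ and $-2$. For $Q_5$ and $Q_6$, the relations are spanned by $(s)+(t)-(st)$ and $(a)+(b)-(ab)$. These give $([p\in Z],[q\in Z])$ the independent values $(1,1)$ and $(1,-1)$. So no relation survives in $Q_i+F$.

*The projection $\bar y$ of $y$ is rigid.* Let $y'\preceq\bar y$. No antichain containing $w$ has positive weight.

For $Q_1$, give a nonempty ideal the value $-1,0,1,0$ if it contains $0,1,2,3$ of the elements $a,b,u$, respectively. This function is submodular, so $y'$ vanishes on the two-element antichains. By (R.1) for $w$, the total weight is $2$. Together with $c$, this determines $y'=\bar y$.

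For $Q_2$, $Q_3$ and $Q_4$, each of $s,t$ forces both $a$ and $b$, while $a$ forces $u$ and $u$ forces $w$. In $Q_2$ and $Q_3$, also $b$ forces $u$. By (R.3), the only unlisted antichain that $y'$ can use is $abu$. By (R.2), the ideals containing both $a$ and $b$ have weight $\frac32$, and so do those containing $s$ or $t$. Hence $abu$ has weight $0$. For $Q_2$ and $Q_3$, independence gives $y'=\bar y$. For $Q_4$, (R.2) gives $st$ the weight $\frac12$, and $c$ then determines the other weights.

For $Q_5$, only listed antichains are available. For $Q_6$ there is also $ta$. In both cases (R.2) for $\{s,t\}$ gives weight $\frac12$ to $st$, and hence to $s$. In $Q_6$, (R.2) for $\{a,t\}$ then gives $ta$ the weight $0$. So $t$ has weight $\frac12$ in both cases. Finally, (R.2) for $\{a,b\}$ gives weight $\frac12$ to $ab$, and hence to $a$ and to $b$.

*The solution $y$ is rigid.* Let $y'\preceq y$ and $r\in F$. Let $\mathcal U$ be the family of ideals of $Q_i$ that contain the first part of some listed $(A,Z)$ with $r\in Z$. By inspection, a listed $(A,Z)$ has $r\in Z$ if and only if $A\in\mathcal U$. Lemma 4.2 with $\varphi(A,Z)=[r\in Z][A\notin\mathcal U]$ shows that in $y'$ the element $r$ occurs only together with members of $\mathcal U$. The projections agree, so by (R.1) it always occurs with them. As this holds for each $r$, we get $y'=y$. □

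## 5. The converse

**Theorem 5.1.** *For a finite order $P$, the following are equivalent.*

(i) *$P$ is a braced forest.*

(ii) *$P+F$ is TDI for every rooted forest $F$.*

(iii) *$P+\mathbf 3$ is integral.*

Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii). For the remaining implication, assume (iii). By Lemmas 2.1 and 4.4, $P$ contains none of $Q_1,\dots,Q_6$. In particular, no element has three upper neighbors, and Lemma 4.3 gives:

(S) No three ideals of $P$ are pairwise separated by forks.

**Lemma 5.1.** *Under (iii), any two disjoint forks can be named $\{a,b\}$ and $\{s,t\}$ so that $a<s$, $b<s$, $b<t$, and $b$ is comparable with every common lower bound of $s$ and $t$.*

**Proof.** Let $g$ and $h$ be disjoint forks. We claim that either each element of $g$ lies below an element of $h$, or each lies above an element of $h$. Otherwise some $s\in g$ lies below neither element of $h=\{a,b\}$, and some $t\in g$ lies above neither. No element lies both above and below members of the antichain $h$, so we can choose $s\ne t$. Then ${\downarrow}s$, ${\downarrow}\{t,a\}$ and ${\downarrow}\{t,b\}$ contradict (S).

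The claim also holds with $g$ and $h$ exchanged. Since both are antichains, we may assume that each element of $g$ lies above one of $h$, and each element of $h$ below one of $g$. So we can write $h=\{a,b\}$ and $g=\{s,t\}$ with $a<s$ and $b<t$. Let $w$ be a foot of $h$. Since $Q_1$ is excluded, an element incomparable with $a$ and $b$ is also incomparable with $w$.

If both $a<t$ and $b<s$ hold, we obtain $Q_5$. If neither holds, a foot $u$ of $g$ is incomparable with $a$ and $b$, and we obtain $Q_3$. By symmetry, we may assume $b<s$ and $a\not<t$.

Suppose that a common lower bound $u$ of $s$ and $t$ is incomparable with $b$. We have $u\not\ge a$. If $u$ is incomparable with $a$, we obtain $Q_4$. If $u<a$, then $u$ is incomparable with $w$, because $a$ covers $w$ and $u\not<b$. In that case we obtain $Q_6$. □

In the situation of the lemma we write $\{a,b\}\sqsubset\{s,t\}$. Then $a$ is incomparable with $t$. Thus $b$ is the only element of the lower fork below both $s$ and $t$, and $s$ is the only element of the upper fork above both $a$ and $b$. Every foot of $\{s,t\}$ lies in ${\uparrow}b$. The relation $\sqsubset$ is acyclic, since it strictly increases the generated ideal.

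Since $Q_5$ is excluded, (F) also gives:

(T) Two incomparable common lower bounds of a fork have no common lower bound.

**Lemma 5.2.** *Under (iii), if $h\sqsubset g$, then $g$ meets no other fork.*

**Proof.** Write $h=\{a,b\}$ and $g=\{s,t\}$ as in Lemma 5.1. Suppose that a fork $g'\ne g$ meets $g$.

If $g'$ also meets $h$, then $g'=\{a,t\}$. A foot $u$ of $g'$ is a common lower bound of $s$ and $t$, so it is comparable with $b$. But $u\ge b$ gives $a>b$, and $u<b$ contradicts that $t$ covers $u$.

So $g'$ is disjoint from $h$. It has an element above $b$, which forces $h\sqsubset g'$. Write $g=\{v,z\}$ and $g'=\{v,z'\}$, with feet $u$ and $u'$. A foot of $h$ lies below $u$ and $u'$, and hence below $v,z,z'$. As $Q_1$ is excluded, $z$ and $z'$ are comparable, say $z<z'$. Then $z'$ does not cover $u$, so $u$ and $u'$ are distinct lower neighbors of $v$. They are therefore incomparable common lower bounds of $g'$, which contradicts (T). □

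**Proof of Theorem 5.1.** Assume (iii). Call a fork *basic* if no fork precedes it under $\sqsubset$. By Lemma 5.1, any two basic forks meet. No three forks form a triangle, since the principal ideals of its three elements would contradict (S). So the basic forks have a common element. If all forks are basic, $P$ is a braced forest with $m=0$.

Otherwise, by Lemmas 5.1 and 5.2, the nonbasic forks can be numbered $g_1,\dots,g_m$ so that $g_i\sqsubset g_j$ for $i<j$. Every basic fork precedes every $g_i$. A basic fork exists because $\sqsubset$ is acyclic. Fix one, $g_0=\{s_0,t_0\}$, where $t_0$ is the element below both members of $g_1$. For $i\ge1$ write $g_i=\{s_i,t_i\}$, where $s_i$ is the element above both members of $g_0$.

Let $1\le i<j$. The element $s_i$ cannot lie below both members of $g_j$, because then $s_0$ and $t_0$ both would. So $t_i<s_j$ and $t_i<t_j$. Consequently $t_0$ lies below both members of every $g_j$ with $j\ge1$, and $s_0\not<t_j$. For $1\le i<j$ it follows that $s_i\not<t_j$, and so $s_i<s_j$. This proves all the order relations required among the $s_i$ and $t_i$. Lemma 5.1 for $g_0\sqsubset g_m$, together with (T), gives (B.3).

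Next we show that every basic fork contains $t_0$. Otherwise some basic fork is $\{s_0,r\}$ with $r\ne t_0$. Since $s_0\not<t_1$, both $r$ and $t_0$ are common lower bounds of $g_1$ that are comparable with all its common lower bounds. Name them $z<z'$. A foot $u$ of $\{s_0,z'\}$ is then comparable with $z$. But $u\ge z$ gives $s_0>z$, and $u<z$ contradicts that $z'$ covers $u$. This proves (B.1).

Finally, suppose that a basic fork $\{t_0,r\}$ has $r\not<s_1$. Then the ideals ${\downarrow}s_1$, ${\downarrow}t_1$ and ${\downarrow}\{s_0,r\}$ are pairwise separated by the forks $\{s_1,t_1\}$, $\{t_0,r\}$ and $\{t_0,s_0\}$. This contradicts (S), so (B.2) holds. □

**Corollary 5.1.** *For an order with at least four connected components, the properties of being integral, being TDI and being a braced forest are equivalent.*

**Proof.** By Theorem 3.1 it suffices to show that such an order $P$ is a braced forest if it is integral. Since $Q_2$ is excluded, all forks lie in one component $Q$. The order $Q+\mathbf 3$ is a suborder of $P$. So $Q$ is a braced forest, and hence so is $P$. □

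## 6. Series-parallel orders

An order is *series-parallel* if it is built from single elements by disjoint unions and ordinal sums. Rooted forests are series-parallel. A series-parallel order contains no $N$, that is, no four elements whose only relations are $a<s$, $u<s$ and $u<t$ (see [15]). In this class we need no assumption on the number of components.

**Lemma 6.1.** *If $R$ and $S$ are TDI, then so is $R\oplus S$.*

**Proof.** By Lemma 2.1 we may use all ideals. Every antichain lies in $R$ or in $S$, so (2) splits into two programs. The first is a submodular program on $R$. The second has the costs $g(A)=f(R\cup A)$ on the nonempty ideals $A$ of $S$, and $g$ is submodular on intersecting pairs.

Let $\hat g(A)$ be the minimum of $\sum_j g(A_j)$ over all partitions of $A$ into nonempty ideals, with $\hat g(\emptyset)=0$. This Dilworth truncation is submodular on all ideals of $S$ [14, Chapter 49]. For such a partition, $A^+$ is the disjoint union of the sets $A_j^+$. An integral optimal solution for $\hat g$ therefore gives an integral solution of the same cost for $g$. It is optimal because $\hat g\le g$. □

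**Lemma 6.2.** *If $R+\mathbf 1$ and $(\mathbf 1\oplus S)+\mathbf 1$ are TDI, then so is $(R\oplus S)+\mathbf 1$.*

**Proof.** Use all ideals, let $c\ge0$ be integral, and let $p$ be the isolated element. Let $v_1(\lambda)$ be the least cost of realizing the weights $c$ on $R$ and $\lambda$ on $p$ by antichains that avoid $S$. Let $v_2(\lambda)$ be the least cost of realizing $c$ on $S$ and $\lambda$ on $p$ by antichains that meet $S$. The optimal value of (2) is
$$\min_\lambda\ \big(v_1(c_p-\lambda)+v_2(\lambda)\big).\tag{5}$$

The function $v_1$ comes from a submodular program on $R+\mathbf 1$. The function $v_2$ comes from one on $(\mathbf 1\oplus S)+\mathbf 1$, where the new bottom element stands for $R$, has weight $0$, and belongs to every nonempty member of $\mathcal A$. Both functions are convex and piecewise linear. At integral points of their domains they are attained by integral solutions.

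We show that every breakpoint of $v_i$, including the ends of its domain, is an integer. Such a point is the unique minimizer of $v_i(\lambda)-\mu\lambda$ for some $\mu$. Let $f_i$ be the cost function of the $i$th program. This minimization is the program (2) on $R$ or on $\mathbf 1\oplus S$, with $g(\emptyset)=0$ and
$$g(A)=\min\{f_i(A),\ f_i(A\cup\{p\})-\mu\}\qquad(A\ne\emptyset).$$
For $i=1$, the existence of a minimizer implies $f_1(\{p\})\ge\mu$, so the formula is also valid at $\emptyset$. For $i=2$, any two nonempty ideals intersect. Partial minimization preserves submodularity, so $g$ is submodular in both cases. The orders $R$ and $\mathbf 1\oplus S$ are TDI by Lemma 2.1. An integral optimal solution for $g$ yields an integral minimizer $\lambda$, as required.

Hence (5) is attained at an integer, and the lemma follows. □

**Theorem 6.1.** *For a series-parallel order $P$, the following are equivalent.*

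(i) *$P$ is TDI.*

(ii) *$P$ is integral.*

(iii) *$P$ contains none of the four suborders*
$$(\mathbf 1\oplus\mathbf 3)+\mathbf 1,\qquad(\mathbf 1\oplus\mathbf 2)+(\mathbf 1\oplus\mathbf 2),\qquad(\mathbf 1\oplus\mathbf 2\oplus\mathbf 2)+\mathbf 2,\qquad(\mathbf 1\oplus\mathbf 2\oplus\mathbf 2)+(\mathbf 1\oplus\mathbf 1).$$

**Proof.** Clearly (i) implies (ii). The four orders are those in the rows $Q_1$, $Q_2$ and $Q_5$ of the table, so (ii) implies (iii).

Assume (iii) and use induction on $|E|$. By Theorem 3.1 and Lemma 6.1, we may assume that $P$ has a fork and is disconnected. Since $Q_2$ is excluded, $P=Q+F$, where the component $Q$ contains all forks and $F$ is nonempty. Then $Q$ does not contain $Q_1$.

Suppose that $|F|=1$. Write $Q=R\oplus S$, where $R$ is nonempty and $S$ is a single element or disconnected. As $Q_1$ is excluded, $S$ is a single element or the disjoint union of two chains. Thus $(\mathbf 1\oplus S)+\mathbf 1$ has at most one fork and is TDI by Theorem 3.1. The order $R+\mathbf 1$ is TDI by induction, and Lemma 6.2 applies.

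Suppose that $|F|\ge2$. Then $Q$ does not contain $Q_5$ either. We show that all forks have a common element, so that Theorem 3.1 applies with $m=0$.

First, the forks contain no triangle. For if $\{a,s\}$, $\{s,t\}$ and $\{a,t\}$ were forks, no foot would lie below all of $a,s,t$. Feet of the first two forks would then form an $N$ with $s$ and $t$.

It remains to exclude two disjoint forks $\{a,b\}$ and $\{s,t\}$, with feet $w$ and $u$. If $a,b,s,t$ are pairwise incomparable, the absence of $Q_1$ shows that the six elements form $Q_2$. So we may assume $a<s$. Then $a<t$, since otherwise $a,s,u,t$ form an $N$. In the same way, $b$ lies below both of $s,t$ or below neither. The first case gives $Q_5$. In the second, $w,b,s,t$ form $Q_1$. □

**Example 6.1.** The order $(\mathbf 1\oplus\mathbf 2\oplus\mathbf 2)+\mathbf 1$ is TDI by Theorem 6.1. It ceases to be integral when one more isolated element is added, so it is not a braced forest. Some hypothesis on the number of components is therefore needed in Corollary 5.1.

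It remains open to characterize the TDI orders among those that have at most three components and are not series-parallel.
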